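# Backtesting extreme $L^p$-quantile forecasts under Pareto-type tails: The exact horizon beyond the data

Claude

*Autonomous unpublished manuscript*

Quantiles, expectiles and $L^p$-quantiles are elicitable, so competing forecasts can be ranked by their realized scores. At extreme levels, however, a validation period of $T$ days contains few exceedances or none. We determine how far forecasts can nevertheless be validated. Losses have conditional Pareto-type tails with a given second-order parameter $\rho<0$, an arbitrary scale, and a tail index moving arbitrarily in a known interval $[\gamma_-,\gamma_+]$. Forecasts may come from any source, provided they are not too low by more than a bounded factor. When $p>1$, moments of order $2(p-1)$ are required. For tail probabilities of order $T^{-\kappa}$, $\kappa\ge1$, we find an explicit critical exponent $\kappa^*$, which exceeds 1 if and only if $\gamma_+<2\gamma_-$. If $\kappa<\kappa^*$, a score based on near misses identifies a correct forecast, with a polynomial resolution that is optimal up to logarithmic factors. If $\kappa>\kappa^*$, no procedure asymptotically beats a coin toss in the worst case, once the constants of the model are large enough. Neither the critical exponent nor the resolution depends on $p$.

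*Keywords:* backtesting; elicitability; expectiles; extrapolation; heavy tails; $L^p$ optimization; minimax rates; potential theory

## 1. Introduction

Risk managers are routinely asked for forecasts at levels so high that the corresponding loss may never have been observed. The risk measure is usually a quantile, and sometimes an expectile. These are the cases $p=1$ and $p=2$ of the $L^p$-quantile of Chen [4],
$$
q_\tau(p)=\arg\min_{q\in\mathbb R}\mathbb E\big(\eta_\tau(X-q;p)-\eta_\tau(X;p)\big),\qquad \eta_\tau(x;p)=|\tau-\mathbb 1_{\{x\le0\}}|\,|x|^p .
$$
A main argument for this family is elicitability. Each member minimizes an expected loss, so forecasters can be compared by their average realized loss (Gneiting [13], Nolde and Ziegel [16]).

Daouia, Girard and Stupfler [6] extended the extrapolation method of Weissman [21] to $L^p$-quantiles, and appealed to elicitability to choose among the resulting estimators. They scored forecasts of the quantile with tail probability $\alpha=1/2510$ over $T=3217$ trading days. A correct forecast is then exceeded about 1.3 times on average. If no exceedance occurs, the lowest forecast wins, whatever its accuracy. This event has non-vanishing probability when $T\alpha$ is bounded, and probability tending to one when $T\alpha\to0$. Realized scores thus fail at the levels for which extrapolation is designed.

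The difficulty is well recognized. Coelho [5] identifies the number of exceedances as the effective sample size for comparing tail forecasts. Brehmer and Strokorb [2] show that expected scores cannot discriminate between asymptotic tail properties. Gandy *et al.* [12] propose to retrain the competing estimators on subsamples and score them at less extreme levels. Bladt and Øhlenschlæger [1] and de Vilmarest and Wintenberger [8] assess tail models by means of upper order statistics. These proposals need the estimation algorithm or a model for the whole tail, whereas a supervisor typically receives one number per day. To our knowledge, it is not known how far such forecasts can be validated under the heavy-tail assumption used to produce them.

We answer this question. The available information lies in *near misses*, the days on which the loss reaches a fraction $u<1$ of the forecast $q$. If the tail index $\gamma$ were known, one could use $\mathbb P(X>q)\approx u^{1/\gamma}\,\mathbb P(X>uq)$. But tail indices change over time (Kelly and Jiang [15], de Haan and Zhou [7]), and the rolling estimates in [6] move from 0.256 to 0.359. We therefore let the conditional index vary freely in $[\gamma_-,\gamma_+]$, and assume neither stationarity nor mixing. The index of a given day then cannot be estimated.

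Let $\alpha=1-\tau$ be of order $T^{-\kappa}$ with $\kappa\ge1$. Under the conditions of Section 2, there is an explicit number $\kappa^*$, depending only on $\gamma_+/\gamma_-$ and on the second-order parameter, with the following properties.

- If $\kappa<\kappa^*$, one deterministic function of the ratio of loss to forecast recovers expected score differences. It separates a correct forecast from a competitor at relative distance $T^{-\beta}$, up to logarithms, for an explicit $\beta>0$. No procedure achieves a larger exponent.
- If $\kappa>\kappa^*$, no procedure can tell a forecast that is exactly right every day from one that is too low by a large constant factor every day.
- We have $\kappa^*>1$ exactly when $\gamma_+<2\gamma_-$. In the regime $\kappa=1$ considered in [6], consistent backtesting is possible if $\gamma_+<2\gamma_-$ and impossible if $\gamma_+>2\gamma_-$.

The positive statements require the interval $[\gamma_-,\gamma_+]$ and the second-order parameter to be known, and the forecasts not to be too low by more than a bounded factor. The negative statements are worst-case results, for sufficiently large model constants.

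The proofs rest on an extremal problem for analytic functions. The duality between linear estimators and two-point lower bounds is due to Donoho and Liu [9]. Polyanskiy and Wu [18] combine it with complex analysis in mixture problems, and our horizon is similar in spirit to the prediction range for unseen species of Orlitsky *et al.* [17]. We also borrow Hermite's interpolation formula (Walsh [20]), Chebyshev-type functions of the form $W+1/W$ (Widom [22]), and the endpoint condition from weighted approximation (Saff and Totik [19]).

Section 2 describes the model and the scores. Section 3 defines the horizon and gives the positive results, and Section 4 gives the matching lower bounds. All proofs are in the Appendix.

## 2. Extreme $L^p$-quantile forecasts and their scores

Fix $p\ge1$, $\rho<0$ and
$$
0<\gamma_-<\gamma_+<\frac1{2(p-1)}. \tag{1}
$$
The last inequality, void for $p=1$, is the condition under which sample $L^p$-quantiles are shown to be asymptotically Gaussian in [6]. Throughout, $r=-\rho$ and
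$$
\alpha=1-\tau\asymp T^{-\kappa}\quad\text{for a fixed }\kappa\ge1, \tag{2}
$$
where $\asymp$ means that the ratio is bounded away from $0$ and $\infty$.

The losses $X_1,\dots,X_T$ are adapted to a filtration $(\mathcal F_t)$, and their law may depend on $T$. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_{t-1}$. For a constant $D\ge1$, the tail condition is:

$\mathcal T(D)$ For each $t$ there are $\mathcal F_{t-1}$-measurable $\gamma_t\in[\gamma_-,\gamma_+]$ and $\sigma_t>0$ such that, with $\pi_t(x)=(x/\sigma_t)^{-1/\gamma_t}$,
$$
|\mathbb P_t(X_t>x)-\pi_t(x)|\le D\,\pi_t(x)^{1+r}\qquad\text{for all }x>0 .
$$

This is a conditional form of the usual second-order Pareto class (Hall and Welsh [14], Carpentier and Kim [3]). It covers Student, Burr and Fréchet laws for suitable $D$ and $\rho$. The inequality is automatic for $x\le\sigma_t$, and it implies $\mathbb P_t(X_t>x)\le(1+D)\pi_t(x)$ for all $x>0$.

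A forecast is a sequence of positive $\mathcal F_{t-1}$-measurable variables $q_t$. For a constant $M\ge1$ we require:

$\mathcal A(M)$ For each $t$, $\pi_t(q_t)\le M\alpha$ and, if $p>1$, $\mathbb E_t\big[(X_t/q_t)_-^{2(p-1)}\big]\le M$.

By Proposition 1 of [6], an extreme $L^p$-quantile is exceeded with probability of order $\alpha$. The first part of $\mathcal A(M)$ thus rules out forecasts that are too low by an unbounded factor. The backtester observes only the losses and the forecasts.

The $L^p$-quantile is identified by
$$
V(z,x)=(x/z-1)_+^{p-1}-\alpha\,|1-x/z|^{p-1},\qquad z>0,
$$
which is read as $\mathbb 1_{\{x>z\}}-\alpha$ when $p=1$. Indeed, $\mathbb E_tV(z,X_t)$ changes sign, from positive to negative, at the conditional $L^p$-quantile. Every continuous increasing function $H$ on $(0,\infty)$ then defines a consistent score through
$$
S_H(q,x)-S_H(q',x)=\int_q^{q'}V(z,x)\,dH(z);
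$$
see Ehm *et al.* [11] for $p=1,2$. The choice $H(z)=z^p$ gives the loss $\eta_\tau(x-q;p)$, and $H=\log$ gives a scale-free comparison.

Traditional and comparative backtests aim, respectively, at
$$
c_T=\frac1{T\alpha}\sum_{t=1}^T\mathbb E_tV(q_t,X_t),\qquad
\Delta_T=\frac1{T\alpha}\sum_{t=1}^T\mathbb E_t\big[S_H(q_t,X_t)-S_H(q_t',X_t)\big].
$$
For $p=1$, the number $1+c_T$ is the ratio of the average exceedance probability to its nominal value. A negative $\Delta_T$ means that $(q_t)$ is the better forecast.

## 3. Validation beyond the range of the data

### 3.1. The horizon

Put
$$
k=\frac{2\gamma_-}{\gamma_+}-1,\qquad \theta=\frac{\pi}{2r+1}.
$$
If $k\le0$, set $\kappa^*=1$. If $k>0$, define for $0\le v\le k$
$$
J(v)=\int_0^k\frac{\cos\theta x-\cos\theta v}{\sqrt{(\cos\theta x-\cos\theta k)(\cos\theta x-\cos\theta)}}\,dx .
$$
This function is continuous and strictly increasing, with $J(0)<0<J(k)<k$. The *horizon exponent* is
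$$
\kappa^*=1+\frac{2r}{2r+1}\cdot\frac{J(k)}{1-J(k)},\qquad
J(k)=\int_0^k\sqrt{\frac{\cos\theta x-\cos\theta k}{\cos\theta x-\cos\theta}}\,dx . \tag{3}
$$
It is continuous in $k$, tends to $1$ as $k\downarrow0$, and tends to infinity as $k\uparrow1$. For $\rho=-1$ and $\gamma_+/\gamma_-=1.5,\ 1.25,\ 1.1$, it is approximately $1.07,\ 1.3,\ 2.0$. As $\rho\to-\infty$, it tends to $[1-E(k)+(1-k^2)K(k)]^{-1}$, where $K$ and $E$ are the complete elliptic integrals of modulus $k$.

For $k>0$ and $1\le\kappa\le\kappa^*$, there is a unique $v_\kappa\in(0,k]$ with
$$
J(v_\kappa)=\frac{\kappa-1}{\kappa-(2r+1)^{-1}}, \tag{4}
$$
and $v_\kappa=k$ if and only if $\kappa=\kappa^*$. The *resolution exponent* is
$$
\beta=\frac12\Big(\kappa-\frac1{2r+1}\Big)\int_{v_\kappa}^k\frac{\cos\theta v_\kappa-\cos\theta x}{\sqrt{(\cos\theta x-\cos\theta k)(\cos\theta x-\cos\theta)}}\,dx . \tag{5}
$$
It is positive for $\kappa<\kappa^*$. We write $\varepsilon_T=T^{-\beta}\log T$.

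### 3.2. Scoring near misses

We replace the exceedance term of $V$ by a function $g_T$ of the ratio of loss to forecast:
$$
\widetilde V(z,x)=g_T(x/z)-\alpha|1-x/z|^{p-1}.
$$
The corresponding statistics are
$$
\widehat c_T=\frac1{T\alpha}\sum_{t=1}^T\widetilde V(q_t,X_t),\qquad
\widehat\Delta_T=\frac1{T\alpha}\sum_{t=1}^T\int_{q_t}^{q_t'}\widetilde V(z,X_t)\,dH(z).
$$

**Theorem 1.** *Assume (1), (2) and:*

- *$\gamma_+<2\gamma_-$ and $1\le\kappa<\kappa^*$;*
- *the losses satisfy $\mathcal T(D)$;*
- *the forecasts $(q_t)$ and $(q'_t)$ satisfy $\mathcal A(M)$.*

*For $T$ large there is a bounded continuous function $g_T$, depending only on $(T,\kappa,p,\gamma_-,\gamma_+,\rho)$, zero on $(-\infty,0]$ and constant on $[1,\infty)$, such that*
$$
\big|\mathbb E_t\widetilde V(q_t,X_t)-\mathbb E_tV(q_t,X_t)\big|\le C\alpha\varepsilon_T,\qquad
\mathbb E_t\widetilde V(q_t,X_t)^2\le CT\alpha^2\varepsilon_T^2 . \tag{6}
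$$
*Consequently $\mathbb E(\widehat c_T-c_T)^2\le C\varepsilon_T^2$ and, for every $H$,*
$$
\mathbb E(\widehat\Delta_T-\Delta_T)^2\le C\varepsilon_T^2\cdot\frac1T\sum_{t=1}^T\mathbb E\big(H(q'_t)-H(q_t)\big)^2 .
$$
*The constant $C$ is uniform over the losses, the forecasts and $H$.*

Neither forecast is assumed correct. When $\kappa>1$, with probability tending to one neither is ever exceeded, and yet their expected exceedance frequencies and score difference are recovered. The function $g_T$ is constructed in (9)–(11) below.

### 3.3. Recovering the correct forecast

Take $H=\log$, and select $(q_t)$ if $\widehat\Delta_T<0$ and $(q'_t)$ otherwise. Put $\delta_t=\log(q_t'/q_t)$ and $\|\delta\|_T^2=T^{-1}\sum_t\delta_t^2$.

**Theorem 2.** *Assume the conditions of Theorem 1 and:*

- *for each $t$, $q_t$ is the conditional $L^p$-quantile of $X_t$ at level $\tau$;*
- *$|\delta_t|\le M$ for each $t$.*

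*Then, for $T$ large and all $d>0$,*
$$
\mathbb P\big(\widehat\Delta_T\ge0,\ \|\delta\|_T\ge d\big)\le C\,(\varepsilon_T/d)^2 .
$$

The finiteness of the horizon is caused by the movement of the tail index, as the next result shows.

**Corollary 1.** *Assume (1), (2), $\mathcal T(D)$, and the conditions on the forecasts in Theorem 2. Suppose that $\gamma_t\equiv\gamma$ is an unknown constant for which a consistent estimator is available. Then, for every $\kappa\ge1$ and $\beta'<r/(2r+1)$, there is a selection rule such that*
$$
\mathbb P\big((q'_t)\text{ is selected},\ \|\delta\|_T\ge T^{-\beta'}\big)\to0 .
$$

Here $r/(2r+1)$ is the optimal exponent for estimating a tail index from independent, identically distributed data [14].

## 4. Which forecasts cannot be told apart?

For the lower bounds, it suffices to consider two constant forecasts $q_0<q_1$ and independent losses with deterministic $\gamma_t$ and $\sigma_t$. For $j=0,1$, let $\mathcal H_j$ be the set of such laws for which $\mathcal T(D)$ holds, both forecasts satisfy $\mathcal A(M)$, and *every* $X_t$ has $L^p$-quantile exactly $q_j$ at level $\tau$. Define
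$$
\mathcal R_T=\inf_{\widehat\jmath}\Big\{\sup_{\mathcal H_0}\mathbb P(\widehat\jmath=1)+\sup_{\mathcal H_1}\mathbb P(\widehat\jmath=0)\Big\},
$$
where the infimum is over all possibly randomized selection rules. A coin toss achieves the value 1.

**Theorem 3.** *Assume (1) and (2), fix $R_0>1$, and let $D$ and $M$ be sufficiently large constants. In each case below there are $q_0<q_1$, depending on $T$ and with bounded ratio, having the stated properties.*

(i) *If $\gamma_+<2\gamma_-$ and $1\le\kappa<\kappa^*$, then $\log(q_1/q_0)\ge T^{-\beta}(\log T)^{-2}$ for $T$ large, and $\mathcal R_T\to1$.*

(ii) *If $\kappa>\kappa^*$, then $q_1/q_0\ge R_0$ for $T$ large, and $\mathcal R_T\to1$.*

(iii) *If $\kappa=1$ and $\gamma_+>2\gamma_-$, then $q_1/q_0\ge R_0$ for $T$ large, and $\liminf\mathcal R_T>0$.*

Theorems 2 and 3 show that $\kappa^*$ and $\beta$ are exact. Neither depends on $p$. In this model, therefore, the sensitivity of $L^p$-quantiles to the size of losses brings no gain in horizon or resolution.

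The factor 2 has a simple heuristic explanation. Days with index $\gamma_+$ produce near misses of size $u$ at rate $\alpha u^{-1/\gamma_+}$. These must be detected against noise proportional to $(\alpha u^{-1/\gamma_-})^{1/2}$ from days with index $\gamma_-$. Lowering $u$ helps only if $1/\gamma_+>1/(2\gamma_-)$.

The boundary $\kappa=\kappa^*$ is left open, apart from case (iii), and so are the exact logarithmic factors. The exponent $\beta$ is small when the range of indices is wide, and we make no claim about finite-sample performance.

## Appendix: Proofs

We write $c,C$ for positive constants that do not depend on $T$, and take $T$ large. Put
$$
a=1/\gamma_+,\qquad b=1/\gamma_-,\qquad x_0=b/2,\qquad x_1=b(1+r),
$$
$$
u_0=(1-\kappa)/2,\qquad u_1=r\kappa .
$$
Then $T^{u_0}\asymp\sqrt{T\alpha}$ and $T^{u_1}\asymp\alpha^{-r}$. Let $f\equiv1$ if $p=1$, and otherwise
$$
f(z)=(p-1)\int_1^\infty(x-1)^{p-2}x^{-z}\,dx=\frac{\Gamma(p)\Gamma(z-p+1)}{\Gamma(z)} .
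$$
By (1), $f$ is analytic and bounded on $\operatorname{Re}z\ge a/2$, and positive on the real part of this half-plane.

### A.1. A harmonic function on a slit strip

In this subsection $x_0<a<b$ and $1\le\kappa\le\kappa^*$. Let $\Sigma=\{x_0\le\operatorname{Re}z\le x_1\}$ and $\Omega=\Sigma\setminus[a,b]$. We call the lines $\operatorname{Re}z=x_j$ the edges. Set
$$
\xi=\frac{b(1+v_\kappa)}2\in(x_0,a],\qquad s=\frac1b\Big(\kappa-\frac1{2r+1}\Big),\qquad \ell(x)=u_0+s(x-x_0).
$$
Note that $\ell(x_1)=u_1$ and $\ell(b)=r/(2r+1)$.

The function $\chi(z)=-\cos(\theta(2z/b-1))$ maps $[x_0,x_1]$ increasingly onto $[-1,1]$. It maps the open upper half of $\Sigma$ into the upper half-plane, and the edges into $\mathbb R\setminus(-1,1)$. Hence
$$
\varphi(z)=\frac{\chi(z)-\chi(\xi)}{\sqrt{(\chi(z)-\chi(a))(\chi(z)-\chi(b))}}
$$
is analytic in a neighbourhood of $\Omega$, where the root is the branch asymptotic to $\chi$ at infinity. The boundary values of $\varphi$ on the slit are purely imaginary and integrable. Since $\xi\le a$, they have constant sign on each side, and the two signs are opposite.

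The primitive $\Phi(z)=\int_b^z\varphi$ therefore has a nonzero, purely imaginary period around the slit. Thus $u=s\operatorname{Re}\Phi$ is single-valued and harmonic on $\Omega$, continuous on $\Sigma$, and zero on $[a,b]$.

**Lemma 1.**

(a) *The function $u$ is bounded and equals $u_j$ on the edge $\operatorname{Re}z=x_j$.*

(b) *For $x_0<x<x_1$, $u(x+i\omega)$ is even in $\omega$ and strictly increasing in $|\omega|$. It tends to $\ell(x)$ as $|\omega|\to\infty$, uniformly in $x$.*

(c) *If $\kappa<\kappa^*$, then $\max_{[x_0,a]}u=u(\xi)=\beta<r/(2r+1)$, $\varphi(\xi)=0$ and $\varphi'(\xi)<0$. If $\kappa=\kappa^*$, then $u<0$ on $[x_0,a)$.*

*Proof.* We have $\partial_\omega u=-s\operatorname{Im}\varphi$. Since $\varphi$ is real on the edges, $u$ is constant on each of them. On $[x_0,a)$ the root is negative, so that
$$
\varphi(x)=\frac{\chi(\xi)-\chi(x)}{\sqrt{(\chi(a)-\chi(x))(\chi(b)-\chi(x))}}, \tag{7}
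$$
now with the positive root. By (4),
$$
u(x_0)=-s\int_{x_0}^a\varphi=-\frac{sb}{2}J(v_\kappa)=u_0 .
$$
Moreover $\varphi\to1$ uniformly as $|\operatorname{Im}z|\to\infty$. Integrating horizontally from the left edge gives $u(x+i\omega)\to\ell(x)$ uniformly on $[x_0,x_1]$. This proves (a) and the limit in (b).

In the open upper half of $\Sigma$,
$$
\arg\varphi=\arg(\chi-\chi(\xi))-\tfrac12\arg(\chi-\chi(a))-\tfrac12\arg(\chi-\chi(b))\in(-\pi,0),
$$
because $\chi(\xi)\le\chi(a)<\chi(b)$. Hence $\partial_\omega u>0$ there, and (b) follows by symmetry.

Part (c) follows from (7), (5) and $u(\xi)<\ell(\xi)<\ell(b)$. $\square$

Choose a real number $N=s\log T+O(1)$ such that $N$ times the period of $\Phi$ lies in $2\pi i\mathbb Z$. Then $W=\exp(N\Phi)$ is single-valued, analytic and zero-free on $\Omega$. It satisfies
$$
W(\bar z)=\overline{W(z)},\qquad |W|\asymp T^{u}\text{ uniformly on }\Omega,\qquad |W'|\le C|W|\log T\text{ on the edges}. \tag{8}
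$$
The two boundary values of $W$ on the slit are conjugate and have modulus one. So $W+1/W$ is continuous across the slit, and hence analytic on $\Sigma$.

### A.2. Proof of Theorem 1

**Lemma 2.** *If $x_0<a$ and $1\le\kappa<\kappa^*$, there is a real function $m$ on $\mathbb R$ such that*
$$
\sup_{\lambda\in[a,b]}\Big|\int_{\mathbb R} e^{\lambda y}m(y)\,dy-f(\lambda)\Big|\le CT^{-\beta},\qquad
\int_{\mathbb R} e^{x_jy}|m(y)|\,dy\le CT^{u_j}\varepsilon_T\quad(j=0,1).
$$

*Proof.* By Lemma 1, there is a fixed rectangular contour $\mathcal K$ in the interior of $\Sigma$, surrounding $[a,b]$, on which $u\ge\beta$. To see this, take its left side on $\operatorname{Re}z=\xi$, its right side close to the right edge, where $u_1>\beta$, and its horizontal sides far from the real axis. Choose rectangles $\mathcal K_-$ just inside and $\mathcal K_+$ just outside $\mathcal K$ such that $u\ge\beta/2$ on the closed region between them.

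On that region, $\psi=\log(1+W^{-2})$ is analytic and bounded by 1. Cauchy's formula gives $\psi=\psi_+-\psi_-$ between the two rectangles, where
$$
\psi_\pm(z)=\frac1{2\pi i}\oint_{\mathcal K_\pm}\frac{\psi(\zeta)}{\zeta-z}\,d\zeta .
$$
The two expressions
$$
P(z)=\begin{cases}z^{-1}\,(W+1/W)\,e^{-\psi_+}&\text{inside }\mathcal K_+,\\[2pt] z^{-1}\,W\,e^{-\psi_-}&\text{outside }\mathcal K_-\end{cases} \tag{9}
$$
therefore agree on the overlap and define an analytic function on $\Sigma$. Uniformly in $T$, $\psi_+$ is bounded on $[a,b]$, while $\psi_-$ and $\psi_-'$ are bounded on and outside $\mathcal K$. By (8):

- $|P|\le C$ on $[a,b]$;
- $|P|\ge cT^\beta$ on $\mathcal K$;
- $|P|+|P'|\le CT^{u_j}|z|^{-1}\log T$ on the edge $\operatorname{Re}z=x_j$.

Now form the Hermite interpolant
$$
G(z)=\frac1{2\pi i}\oint_{\mathcal K}\frac{P(\zeta)-P(z)}{\zeta-z}\,\frac{f(\zeta)}{P(\zeta)}\,d\zeta , \tag{10}
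$$
which is analytic on $\Sigma$. It equals $f-PQ$ inside $\mathcal K$ and $-PQ$ outside, where
$$
Q(z)=\frac1{2\pi i}\oint_{\mathcal K}\frac{f(\zeta)\,d\zeta}{P(\zeta)(\zeta-z)} .
$$
On $[a,b]$ and on the edges, $|Q|+|Q'|\le CT^{-\beta}/|z|$. Hence $|G-f|\le CT^{-\beta}$ on $[a,b]$, and $|G|+|G'|\le CT^{u_j}\varepsilon_T|z|^{-2}$ on the edge $\operatorname{Re}z=x_j$.

For fixed $T$, we have $G=O(|z|^{-2})$ on $\Sigma$. Thus
$$
m(y)=\frac1{2\pi}\int_{\mathbb R}G(x+i\omega)e^{-(x+i\omega)y}\,d\omega
$$
does not depend on $x\in[x_0,x_1]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$
\int e^{x_jy}|m|\,dy\le C\Big(\int(1+y^2)e^{2x_jy}|m|^2dy\Big)^{1/2}\le C\Big(\int(|G|^2+|G'|^2)(x_j+i\omega)\,d\omega\Big)^{1/2}.
$$
This is the second claim. Fourier inversion gives $\int e^{\lambda y}m(y)\,dy=G(\lambda)$ on $[a,b]$, which yields the first. Both claims persist when $m$ is replaced by its real part. $\square$

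Define
$$
g_T(x)=\int_0^\infty\mathbb 1_{\{x>e^{-y}\}}\,m(y)\,dy . \tag{11}
$$
This function has the form stated in Theorem 1. Condition on $\mathcal F_{t-1}$, and write $Z=X_t/q_t$, $\lambda=1/\gamma_t$ and $\pi_0=\pi_t(q_t)\le M\alpha$. Condition $\mathcal T(D)$ gives, for $y\ge0$,
$$
|\mathbb P_t(Z>e^{-y})-\pi_0e^{\lambda y}|\le C\alpha^{1+r}e^{x_1y},\qquad \mathbb P_t(Z>e^{-y})\le C\alpha e^{by}.
$$
Since $\lambda>x_0$ and $u_0\le0$, Lemma 2 gives $\int_{-\infty}^0e^{\lambda y}|m|\,dy\le C\varepsilon_T$. By Fubini's theorem,
$$
\mathbb E_tg_T(Z)=\pi_0\big(f(\lambda)+O(\varepsilon_T)\big)+O(\alpha^{1+r}T^{u_1}\varepsilon_T)=\pi_0f(\lambda)+O(\alpha\varepsilon_T).
$$
On the other hand, integrating $\mathcal T(D)$ gives
$$
\mathbb E_t(Z-1)_+^{p-1}=\pi_0\big(f(\lambda)+O(\alpha^r)\big), \tag{12}
$$
where the left side means $\mathbb P_t(Z>1)$ if $p=1$. As $\alpha^r=O(\varepsilon_T)$, the first bound in (6) follows.

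By Minkowski's integral inequality,
$$
\big(\mathbb E_tg_T(Z)^2\big)^{1/2}\le C\sqrt\alpha\int_0^\infty e^{x_0y}|m(y)|\,dy\le C\alpha\sqrt T\,\varepsilon_T .
$$
Also $\mathbb E_t|1-Z|^{2(p-1)}\le C$ by (1) and $\mathcal A(M)$, and $\sqrt T\varepsilon_T\ge1$ because $\beta<1/2$. This proves the second bound in (6).

Every $z\ge\min(q_t,q'_t)$ satisfies the inequalities of $\mathcal A(M)$, so (6) holds with $z$ in place of $q_t$. Put $h_t=H(q'_t)-H(q_t)$. By Fubini's theorem and Minkowski's inequality, $\int_{q_t}^{q'_t}\widetilde V(z,X_t)\,dH(z)$ has conditional bias at most $C\alpha\varepsilon_T|h_t|$ and conditional second moment at most $CT\alpha^2\varepsilon_T^2h_t^2$. Splitting $\widehat\Delta_T-\Delta_T$ into a bias term and a sum of martingale differences gives the stated bound. The same argument, with $h_t$ replaced by 1, applies to $\widehat c_T$. $\square$

### A.3. Proofs of Theorem 2 and Corollary 1

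*Proof of Theorem 2.* Write $q=q_t$ and $\lambda=1/\gamma_t$. We first show that, for $z$ between $q_t$ and $q'_t$,
$$
\operatorname{sign}(q-z)\,\alpha^{-1}\mathbb E_tV(z,X_t)\ge c|\log(z/q)|-C\alpha^r . \tag{13}
$$

If $p=1$, then $\mathbb P_t(X_t>q)\le\alpha\le\mathbb P_t(X_t\ge q)$ gives $\pi_t(q)=\alpha+O(\alpha^{1+r})$. So $\alpha^{-1}\mathbb E_tV(z,X_t)=(q/z)^\lambda-1+O(\alpha^r)$, and (13) follows because $|\log(z/q)|\le M$.

If $p>1$, then
$$
z^{p-1}\mathbb E_tV(z,X_t)=(1-\alpha)\,\mathbb E_t(X_t-z)_+^{p-1}-\alpha\,\mathbb E_t(z-X_t)_+^{p-1}.
$$
The right side is a sum of two nonincreasing functions of $z$, and it vanishes at $q$. It therefore has the sign of $q-z$, and its modulus is at least that of the increment of its first term between $q$ and $z$. By (12), this increment is
$$
(1-\alpha)\,q^{p-1}\pi_t(q)\big[f(\lambda)\big((q/z)^{\lambda-p+1}-1\big)+O(\alpha^r)\big].
$$
The equation at $z=q$, together with $\mathbb P_t(X_t\le q/2)\ge1/2$, shows that $\pi_t(q)\ge c\alpha$. Since $\lambda-p+1\ge a/2$, we obtain (13).

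Let $Y_t=\alpha^{-1}\int_{q_t}^{q'_t}\widetilde V(z,X_t)\,dz/z$, so that $T\widehat\Delta_T=\sum_tY_t$. By (6) and (13), for some $c_1>0$,
$$
\mathbb E_tY_t\le-4c_1\delta_t^2+C\varepsilon_T|\delta_t|,\qquad \mathbb E_tY_t^2\le CT\varepsilon_T^2\delta_t^2 .
$$
We may assume that $d/\varepsilon_T$ exceeds a large constant, since otherwise the claim is trivial. Let $U_n=\sum_{t\le n}(Y_t-\mathbb E_tY_t)$, with predictable variation $\langle U\rangle_n$. On the event in the theorem,
$$
U_T\ge2c_1T\|\delta\|_T^2\ge c_1Td^2+\frac{c_1\langle U\rangle_T}{CT\varepsilon_T^2}.
$$
The inequality of Dubins and Savage [10] states that a square-integrable martingale started at zero satisfies
$$
\mathbb P(U_n\ge x+y\langle U\rangle_n\text{ for some }n)\le\frac1{1+xy}\qquad\text{for }x,y>0 .
$$
Here $xy=c_1^2d^2/(C\varepsilon_T^2)$, which gives the result. $\square$

*Proof of Corollary 1.* Fix $\kappa$ and $b$, and let $a\uparrow b$, so that eventually $\kappa<\kappa^*$. The function $\ell-u$ is bounded and harmonic on $\Omega$, zero on the edges, and at most $\ell(b)$ on the slit. It is therefore at most $\ell(b)$ times the harmonic measure of the slit. This harmonic measure tends to zero at each fixed $x\in(x_0,b)$, because the slit shrinks to a point. As $\beta=\max_{[x_0,a]}u$, we conclude that $\beta\to\ell(b)=r/(2r+1)$ when $k\uparrow1$.

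Cover $[\gamma_-,\gamma_+]$ by the relative interiors of finitely many closed subintervals, each so short that its exponents satisfy $\kappa^*>\kappa$ and $\beta>\beta'$. By the Lebesgue number lemma, the consistent estimator can be used to choose a subinterval that contains $\gamma$ with probability tending to one. Use the rule associated with that subinterval. The result follows from Theorem 2 and a union bound over the subintervals containing $\gamma$. $\square$

### A.4. From signed measures to pairs of scenarios

For a real signed measure $\nu=\nu^+-\nu^-$ on $[a,b]$, let $\|\nu\|$ be its total variation, and write $\nu(\psi)=\int\psi\,d\nu$ and $\widehat\nu(y)=\int e^{\lambda y}\nu(d\lambda)$. Put $f_q(z)=q^{-z}f(z)$. For two laws $P_0,P_1$, let $h^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$.

**Lemma 3.** *Let $\nu=\nu_T$ satisfy $\|\nu\|\le C$, $\nu^-(f)\le1/2$ and $\nu(f)>0$. Suppose that $\widehat\nu=A_0+A_1$ for real $C^1$ functions such that*
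$$
|A_1(y)|+|A_1'(y)|\le o(1)\,\alpha^re^{x_1y}\quad\text{uniformly in }y .
$$
*If $D$ and $M$ are large enough, there are numbers $q_0\to1$ and $q_1=O(1)$, and laws $P_0,P_1$ on $\mathbb R$, such that:*

(a) *$P_j^{\otimes T}$ is a mixture of members of $\mathcal H_j$;*

(b) *for some $y_T=b^{-1}\log(1/\alpha)+O(1)$,*
$$
h^2\le C\alpha\Big\{\|\nu\|+\alpha^r+\int_2^{y_T}A_0'(y)^2e^{-by}\,dy+\alpha A_0(y_T)^2\Big\};
$$

(c) *$q_1\ge(1+\nu(f))^{1/b}+o(1)$. If moreover $\nu(f)\to0$, $\nu(f_{q_0})>0$ and $h=o(\nu(f_{q_0}))$, then $q_1-q_0\ge c\,\nu(f_{q_0})$.*

*Proof.* *Step 1: mixing laws.* Let $w_0=1-\nu^-(f)\ge1/2$. With $\delta_b$ denoting the Dirac mass at $b$, put
$$
\mu_0=\nu^-+\frac{w_0}{f(b)}\delta_b,\qquad \mu_1=\nu^++\frac{w_0}{f(b)}\delta_b .
$$
Then $\mu_0(f)=1$ and $\mu_1(f)=1+\nu(f)$. Define $R>1$ by $\mu_1(f_R)=1$. It satisfies $R^a\le1+\nu(f)\le R^b$, so $R$ is bounded.

In scenario $j$, each day receives a type $\lambda$ drawn from the probability measure $\Pi_j=f_{R^j}\,\mu_j$. We call the type arising from the added atom at $b$ *special*. Its probability is $w_j$, where $w_1=w_0R^{-b}\ge c$.

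*Step 2: positive parts.* Fix a constant $\eta>0$ with $\eta\le w_1/8$ for all $T$. In scenario $j$, give type $\lambda$ the measure on $(0,\infty)$ that assigns to $(x,\infty)$ the mass
$$
\min\{\pi(x),\eta\},\qquad\text{where }\pi(x)=\frac{\alpha}{f(\lambda)}\Big(\frac{R^j}{x}\Big)^{\lambda}.
$$
This satisfies the inequality in $\mathcal T(D)$ if $D\ge\eta^{-r}$.

Use the coordinate $y=-\log x$. Define $y_T$ by $\alpha e^{by_T}=\eta'$, where the constant $\eta'$ is so small that $\pi(e^{-y})\le\eta$ for all types and all $y\le y_T$. For such $y$, the mixture in scenario $j$ gives mass $\alpha\widehat\mu_j(y)$ to $(e^{-y},\infty)$. The difference between the two scenarios is $\alpha\widehat\nu(y)$.

We now alter the special types in two ways.

- Let $\zeta$ be a smooth function, zero on $(-\infty,1]$ and one on $[2,\infty)$. In scenario 0, add $\alpha(\zeta A_1)'/w_0$ to the $y$-density of the special type on $y\le y_T$. This is $o(\alpha e^{by})$ uniformly, so the density stays positive.
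- Let $\Lambda_j$ be the restriction to $\{y>y_T\}$ of the unaltered mixture in scenario $j$. Add $\Lambda_{1-j}/w_j$ to the special type of scenario $j$.

Each type now has total mass at most $1/2$. The special types still satisfy $\mathcal T(D)$ for $D$ large. Indeed, on $y\le y_T$ their survival functions have changed by $O((\alpha e^{by})^{1+r})$, and on $y>y_T$ their function $\pi$ is bounded below by a positive constant.

The two altered mixtures coincide on $\{y>y_T\}$. On $y\le y_T$, their survival functions differ by $\alpha(\widehat\nu-\zeta A_1)$.

*Step 3: exact $L^p$-quantiles.* Put $\vartheta=1/\log T$. Let $P_j$ consist of the altered mixture on $(0,\infty)$, an atom of mass $\vartheta$ at $-1$, and the remaining mass at $0$. Let $q_j$ be the $L^p$-quantile of $P_j$.

If $p=1$, complete every type by atoms in the same way. Every type then has quantile $q_j=R^j$.

Let $p>1$. Complete a type by mass $\vartheta'$ at $-1$ and the remainder at $0$. Its tail is exactly Pareto above $1/e$, and its survival function is at most $C\alpha x^{-\lambda}$ on $(0,\infty)$. Hence, uniformly for $q$ in a compact subset of $[1/2,\infty)$,
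$$
\alpha^{-1}\mathbb EV(q,X)=(R^j/q)^\lambda-1-\vartheta'\big[(1+1/q)^{p-1}-1\big]+O(T^{-c}). \tag{14}
$$
The remainder equals $\mathbb E[(1-|1-X/q|^{p-1})\mathbb 1_{\{X>0\}}]$, which does not depend on $\vartheta'$.

Averaging (14) over $\Pi_j$ with $\vartheta'=\vartheta$ gives the corresponding formula for $P_j$. Its sign change shows that $R^j/q_j-1\asymp\vartheta$. For each type, choose the unique $\vartheta'$ for which (14) vanishes at $q_j$. Then $\vartheta'\asymp\vartheta$ uniformly, so we obtain a probability law with $L^p$-quantile $q_j$. The equation is affine in $\vartheta'$, with a slope that does not depend on the type, and $P_j$ satisfies it with $\vartheta$. So the average of $\vartheta'$ over $\Pi_j$ is exactly $\vartheta$, and $P_j$ is the mixture of the completed types.

In both cases, the two forecasts satisfy $\mathcal A(M)$ under every type when $M$ is large. Drawing the types of the $T$ days independently proves (a). The first part of (c) follows from $q_1=R+o(1)$.

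*Step 4: distance.* The region $y\le2$ contributes to $h^2$ at most the total variation of $P_1-P_0$ there, which is $O(\alpha\|\nu\|+\alpha^{1+r})$. On $[2,y_T]$, the densities differ by $\alpha A_0'$, and the density of $P_1$ is at least $c\alpha e^{by}$. This gives the integral in (b). The laws agree on $\{y>y_T\}$ and at $-1$. Their atoms at $0$ have mass at least $1/4$ and differ by $\alpha|A_0(y_T)|$. This proves (b).

*Step 5: small separations.* Let $\Psi_j(q)=\alpha^{-1}\int V(q,x)\,P_j(dx)$. For $q\in[1/2,2]$,
$$
\Psi_j(q)=\mu_j(f_q)-\int|1-x/q|^{p-1}P_j(dx).
$$
The last integrand has bounded second moment under both laws. By the Cauchy–Schwarz inequality, its two integrals differ by $O(h)$. Since $\Psi_0(q_0)=0$, we get $\Psi_1(q_0)=\nu(f_{q_0})+O(h)$.

Under the additional assumptions in (c), this quantity is positive, so $q_1>q_0$, and also $q_1\to1$. The function $\Psi_1$ is Lipschitz on $[1/2,2]$, uniformly in $T$, because $P_1$ is carried by $[-1,\infty)$ and has a density bounded by $Cx^{-a-1}$ on $(1/e,\infty)$. As $\Psi_1(q_1)=0$, the second part of (c) follows. $\square$

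### A.5. Proof of Theorem 3

By Lemma 3(a), $\mathcal R_T$ is at least the smallest sum of error probabilities for testing $P_0^{\otimes T}$ against $P_1^{\otimes T}$. This sum tends to 1 if $Th^2\to0$, and it is always at least $\frac12(1-h^2/2)^{2T}$. It remains to choose $\nu$.

(i) With $W$ as in Section A.1, define
$$
\nu(\psi)=\frac{\pm1}{2\pi i\log T}\oint\frac{\psi(z)}{z^3W(z)}\,dz
$$
for $\psi$ analytic near $[a,b]$, where the contour is a small loop around the slit. The sign is chosen below. Shrink the loop to the slit. The boundary values of $1/W$ are conjugate and of modulus one, so $\nu$ is a real measure with density $O(1/\log T)$. In particular $\|\nu\|\to0$.

Now take $\psi(z)=e^{zy}$ and move the contour to the edges. This gives $\widehat\nu=A_0+A_1$, where $A_j$ is the contribution of the edge $\operatorname{Re}z=x_j$. Both functions are real by symmetry. By (8),
$$
|A_0|+|A_0'|\le\frac{C\,e^{by/2}}{\sqrt{T\alpha}\,\log T},\qquad |A_1|+|A_1'|\le\frac{C\alpha^re^{x_1y}}{\log T}. \tag{15}
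$$

Next take $\psi=f_q$ with $q\in[1/2,2]$, and move the contour to the lines $\operatorname{Re}z=\xi$ and $\operatorname{Re}z=x_1$. The second line contributes $O(T^{-u_1})$, which is negligible because $u_1>\beta$. On the first line,
$$
\frac{W(\xi)}{W(\xi+i\omega)}=\exp\big(-N[\Phi(\xi+i\omega)-\Phi(\xi)]\big).
$$
By Lemma 1, the bracket is $|\varphi'(\xi)|\omega^2/2+O(|\omega|^3)$ near zero, and its real part increases strictly with $|\omega|$. The factor $f_q(z)z^{-3}$ is $O(|z|^{-3})$ and is positive at $z=\xi$. Laplace's method therefore gives, uniformly in $q$,
$$
\int_{\mathbb R}\frac{f_q(\xi+i\omega)\,d\omega}{(\xi+i\omega)^3\,W(\xi+i\omega)}=\frac{f_q(\xi)}{\xi^3W(\xi)}\sqrt{\frac{2\pi}{N|\varphi'(\xi)|}}\,(1+o(1)).
$$
The number $W(\xi)$ is real, and $|W(\xi)|\asymp T^\beta$. For the appropriate sign, we obtain
$$
\nu(f_q)\asymp T^{-\beta}(\log T)^{-3/2}\quad\text{uniformly in }q\in[1/2,2].
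$$

Lemma 3 now applies. Since $T\alpha$ is bounded and $y_T=O(\log T)$, part (b) and (15) give $Th^2\to0$. As $\beta<1/2$, we also have $h=o(\nu(f_{q_0}))$. Part (c) yields $q_1-q_0\ge cT^{-\beta}(\log T)^{-3/2}$, which proves (i).

(ii) Here $\kappa>1$. By the continuity and limits of (3), there is $a'\in(\max(a,x_0),b)$ such that the interval $[a',b]$ has horizon exponent exactly $\kappa$. Construct $u$ and $W$ for this interval, and fix $a''\in(\max(a,x_0),a')$. Lemma 1(c) gives $u(a'')<0$. Hence $W(a'')$ is real and $O(T^{-c})$.

For a constant $L>0$, define
$$
\nu(\psi)=\frac{L}{2\pi i}\oint\frac{(a'')^2\,W(a'')}{z^2\,W(z)}\,\frac{\psi(z)}{z-a''}\,dz ,
$$
where the contour surrounds $\{a''\}\cup[a',b]$. Then $\nu=L\delta_{a''}+\nu'$, where $\nu'$ is a real measure on $[a',b]$ with $\|\nu'\|=O(T^{-c})$. Thus $\nu^-(f)\to0$ and $\nu(f)\to Lf(a'')$.

Moving the contour to the edges gives (15) again, because $|W(a'')|\le1/\log T$. Since $T\alpha\to0$, Lemma 3(b) gives $Th^2\to0$. For $L$ large enough, Lemma 3(c) gives $q_1/q_0\ge R_0$.

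(iii) Here $2a<b$. Take $\nu=L\delta_a$, $A_0=\widehat\nu$ and $A_1=0$. The integral in Lemma 3(b) is bounded, and $\alpha A_0(y_T)^2\le C\alpha e^{by_T}\le C$. Hence $Th^2\le CT\alpha=O(1)$, and so $\liminf\mathcal R_T>0$. For $L$ large enough, $q_1/q_0\ge R_0$ as before. $\square$

## References

[1] Bladt, M. and Øhlenschlæger, C. (2026). Scoring rules with normalized upper order statistics for tail inference. arXiv:2603.24122.

[2] Brehmer, J.R. and Strokorb, K. (2019). Why scoring functions cannot assess tail properties. *Electron. J. Stat.* **13** 4015–4034.

[3] Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25** 1133–1144.

[4] Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in nonparametric regression. *Statist. Probab. Lett.* **29** 107–115.

[5] Coelho, R. (2026). Comparing tail forecasts: The number of exceedances is the sample size. arXiv:2610.40366.

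[6] Daouia, A., Girard, S. and Stupfler, G. (2019). Extreme M-quantiles as risk measures: From $L^1$ to $L^p$ optimization. *Bernoulli* **25** 264–309.

[7] de Haan, L. and Zhou, C. (2021). Trends in extreme value indices. *J. Amer. Statist. Assoc.* **116** 1265–1279.

[8] de Vilmarest, J. and Wintenberger, O. (2025). Assessing extrapolation of peaks over thresholds with martingale testing. arXiv:2512.03116.

[9] Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II, III. *Ann. Statist.* **19** 633–667, 668–701.

[10] Dubins, L.E. and Savage, L.J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* **53** 274–275.

[11] Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. Ser. B* **78** 505–562.

[12] Gandy, A., Jana, K. and Veraart, A.E.D. (2022). Scoring predictions at extreme quantiles. *AStA Adv. Stat. Anal.* **106** 527–544.

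[13] Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* **106** 746–762.

[14] Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

[15] Kelly, B. and Jiang, H. (2014). Tail risk and asset prices. *Rev. Financ. Stud.* **27** 2841–2871.

[16] Nolde, N. and Ziegel, J.F. (2017). Elicitability and backtesting: Perspectives for banking regulation. *Ann. Appl. Stat.* **11** 1833–1874.

[17] Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113** 13283–13288.

[18] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[19] Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Berlin: Springer.

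[20] Walsh, J.L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. New York: Amer. Math. Soc.

[21] Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73** 812–815.

[22] Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* **3** 127–232.
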